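# Perfect Simulation on Product Slices: Knapsack Constraints on Matroids and Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider product slices of a measure on $\{0,1\}^n$ which are cut out by $r\le n$ linear constraints with arbitrary non-negative coefficients. Suppose that the measure has bounded covariance in every external field, and that deleting an item lowers the weight of a set by at most a bounded factor. We show that the mass of every such slice is then within a factor $(en/r)^{O(r)}$ of its Chernoff bound. For the matchings of a graph the same holds with the factor $(en/r)^{O(r\log 2r)}$. For each fixed $r$ this gives perfect simulation in expected polynomial time, and fully polynomial approximate counting, for the independent sets of any matroid and the matchings of any graph under $r$ knapsack constraints. On these two families it also gives a perfect sampler for every efficiently computable density which is a non-increasing function of $r$ non-negative integer costs.

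*Keywords:* Approximate counting; Auxiliary variables; Chernoff bound; Knapsack problem; Matchings; Matroids; Perfect simulation; Product slice sampler; Stochastic localisation.

## 1 Introduction

The product slice sampler [9, 15] attaches an auxiliary variable to each factor of a density. Its horizontal update draws from the dominating measure restricted to an intersection of level sets. Mira, Møller and Roberts [26] used coupling from the past [29] to turn the sampler with one auxiliary variable into a perfect sampler, and they identified three obstacles to going further. The horizontal update may not be feasible in high dimension. The function $Q$, which gives the mass of a slice, is rarely known. Finally, their monotone coupling does not readily extend to several auxiliary variables.

We address these obstacles when the state is a subset of $n$ items and each of the $r$ factors is a non-increasing function of a non-negative linear cost. A slice is then defined by $r$ knapsack constraints. Our main inequality determines $Q$ up to a factor $(en/r)^{O(r)}$, whatever the costs, provided that the dominating measure satisfies a covariance condition and a deletion condition. The order of the exponent is best possible. The independent sets of a matroid satisfy both conditions. Matchings do not, and we treat them by a second method at the price of a factor $\log 2r$ in the exponent. For both families and fixed $r$, with costs written in binary, we obtain in expected polynomial time an exact horizontal update and an exact draw from the target itself. We also obtain a fully polynomial randomised approximation scheme (FPRAS) for $Q$.

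When every subset is allowed, computing $Q$ is the multidimensional knapsack counting problem. An FPRAS for fixed $r$ was given by Morris and Sinclair [27], and Dyer [13] gave one with running time $n^{O(r)}$; see [8] for recent work on $r=1$. Dyer's dynamic programme relies on the items being otherwise unrestricted. For structured families, budget constraints have been handled when the costs are written in unary and the generating polynomial can be evaluated exactly [7]. Cardinality constraints, and a bounded number of partition constraints, are treated for several models in [2, 10, 22]. We know of no earlier polynomial scheme for general matroids or matchings with arbitrary costs.

Comparing a constrained count with an exponential tilt is an old idea. It underlies the maximum entropy estimates of Barvinok and Hartigan [5] and the capacity method of Gurvits [21]. Our first method follows such an optimised tilt along Eldan's stochastic localisation [17], in the Bayesian form of [16]. The new point is that optimising over $r$ parameters removes a matrix of rank at most $r$ from a Hessian, so the loss is proportional to $r$ and not to $n$. Our second method turns the splitting of alternating paths, used for optimisation in [20], into a counting inequality.

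Section 2 sets out the notation and the two conditions. Section 3 shows that a substantial mass lies close to any affine subspace of small codimension through the mean. The lower bounds for $Q$ are proved in Section 4 and the algorithms are given in Section 5. Section 6 contains examples, and Section 7 some closing remarks.

## 2 Product Slices

We identify $x\in\{0,1\}^n$ with a subset of $\{1,\dots,n\}$. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold coordinatewise.

Let $\mu$ be a non-zero finite measure on $\{0,1\}^n$. Let $a=(a_{ij})$ be a non-negative $r\times n$ matrix with columns $a_j$, where $1\le r\le n$, and put $H(x)=ax$. Suppose that the target has density $\prod_{i=1}^r g_i(H_i(x))$ with respect to $\mu$, with each $g_i$ non-increasing. As the state space is finite, every non-empty slice $\{x: g_i(H_i(x))>u_i\text{ for all }i\}$ has the form

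$$A(w)=\{x: H(x)\le w\},\qquad w\in(0,\infty)^r .$$

We index slices by $w$, and set $Q(w)=\mu(A(w))$.

For $h\in\mathbf R^n$, the *tilt* $\mu^h$ is the probability measure proportional to $\mu(x)e^{h\cdot x}$. We use two conditions, with constants $\lambda,\eta\ge1$. The *deletion condition* is

$$\mu(x)\le\lambda\,\mu(x\setminus\{j\})\quad\text{for all }x\text{ and all }j\in x. \tag{1}$$

It holds with $\lambda=1$ for counting measure on a family which is closed under taking subsets. The *covariance condition* is

$$\operatorname{Cov}(\mu^h)\preceq\eta I\quad\text{for all }h\in\mathbf R^n . \tag{2}$$

This is the semi-log-concavity of Eldan and Shamir [18]. It is inherited by every tilt of $\mu$.

Define

$$Z(\beta)=\sum_x\mu(x)e^{-\beta\cdot H(x)},\qquad \hat Q(w)=\inf_{\beta\ge0}\,e^{\beta\cdot w}Z(\beta).$$

The Chernoff bound states that $Q(w)\le\hat Q(w)$.

Assume (1). Then $\mu(\emptyset)>0$ and $\mu(\emptyset)\le Z(\beta)\le(1+\lambda)^n\mu(\emptyset)$ for $\beta\ge 0$. Hence the infimum is attained at some $\beta^*$, and

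$$\beta^*\cdot w\le n\log(1+\lambda). \tag{3}$$

Let $\nu^*$ be the tilt proportional to $\mu(x)e^{-\beta^*\cdot H(x)}$, and let $m^*$ be its mean. The first order conditions at $\beta^*$ are

$$am^*\le w,\qquad \beta^*\cdot am^*=\beta^*\cdot w . \tag{4}$$

To reverse the Chernoff bound we must therefore show that, under $\nu^*$, the vector $H$ is reasonably often very close to its mean. The costs may live on many different scales, so a local limit theorem is not available.

## 3 Central Sections

In this section $\nu$ is a probability measure on $\{0,1\}^n$ which satisfies (2) and has mean $\bar m$. The matrix $a$ is any real $s\times n$ matrix, with $1\le s\le n$ and no restriction on signs. Put $\xi(x)=a(x-\bar m)$. For $t\ge0$, $y\in\mathbf R^n$ and $v\in\mathbf R^s$, let

$$F(t,y,v)=\sum_x\nu(x)\exp\{y\cdot x-t|x|/2+v\cdot\xi(x)\},\qquad U(t,y)=\inf_{v}F(t,y,v).$$

Let $B$ be a standard Brownian motion in $\mathbf R^n$. For fixed $v$ the process $F(t,B_t,v)$ is a martingale. The next lemma bounds what is lost by minimising over $v$ at every instant.

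**Lemma 1.** *For every $T\ge0$ we have $E\,U(T,B_T)\ge e^{-\eta sT/2}$.*

*Proof.* Fix $\epsilon>0$ and set

$$V(t,y)=\min_v\{\log F(t,y,v)+\epsilon\|v\|^2/2\}.$$

The expression in braces is smooth, and strongly convex in $v$. Its minimiser is therefore unique, and it is a smooth function of $(t,y)$ by the implicit function theorem. At the minimiser, the summands of $F$ are proportional to a tilt of $\nu$. Let $m$ and $C$ be the mean and covariance matrix of this tilt. Differentiation gives

$$\partial_tV=-|m|/2,\qquad\nabla_yV=m,\qquad\nabla_y^2V=C-Ca^{\mathsf T}(aCa^{\mathsf T}+\epsilon I)^{-1}aC .$$

Write $S=aC^{1/2}$ and $P=S^{\mathsf T}(SS^{\mathsf T}+\epsilon I)^{-1}S$. Then $0\preceq P\preceq I$, and $P$ has rank at most $s$. The matrix subtracted from $C$ above is $C^{1/2}PC^{1/2}$, and by (2) its trace is at most $\eta s$. Since $x_j^2=x_j$, we also have $\operatorname{tr}C+\|m\|^2=|m|$. Consequently

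$$\big(\partial_t+\tfrac12\Delta_y\big)e^V=\tfrac12e^V\big(-|m|+\operatorname{tr}\nabla_y^2V+\|m\|^2\big)\ge-\tfrac12\eta s\,e^V .$$

By Itô's formula, $\exp\{V(t,B_t)+\eta st/2\}$ is a submartingale. Its stochastic integral part is a true martingale, because $\|m\|\le\sqrt n$ and $e^{V(t,B_t)}\le F(t,B_t,0)$, which has bounded second moment on $[0,T]$.

As $\xi$ has mean zero under $\nu$, Jensen's inequality gives $V(0,0)=0$. Hence $Ee^{V(T,B_T)}\ge e^{-\eta sT/2}$. As $\epsilon\downarrow0$ the function $e^V$ decreases to $U$, and dominated convergence completes the proof. □

We use the lemma at a time when a Gaussian observation has revealed almost every coordinate.

**Theorem 1.** *Let $\nu$ satisfy (2), and let $G$ be the set of $x\in\{0,1\}^n$ for which there exists $m\in[0,1]^n$ with*

$$am=a\bar m\quad\text{and}\quad|m-x|\le31\eta s .$$

*Then $\nu(G)\ge\frac14(en/s)^{-8\eta s}$.*

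*Proof.* Put $\ell=\log(en/s)\ge1$, $T=16\ell$ and $\delta=e^{-8\eta s\ell}$. Let $X\sim\nu$ be independent of $B$, and set $Y=TX+B_T$. The law of $Y$ has density $F(T,y,0)$ with respect to that of $B_T$. Write $\nu_y$ for the law of $X$ given $Y=y$, and let

$$\rho(y)=\frac{U(T,y)}{F(T,y,0)}=\inf_v\nu_y(e^{v\cdot\xi})\in[0,1].$$

Lemma 1 says that $E\rho(Y)\ge\delta$. Hence $P(\rho(Y)\ge\delta/2)\ge\delta/2$.

Define $\hat x_j=\mathbf 1[Y_j>T/2]$. Given $X$, the events $\{\hat x_j\ne X_j\}$ are independent, and each has probability at most $e^{-T/8}=e^{-2\ell}$. Therefore

$$Ee^{\ell|X-\hat x|}\le(1+e^{-\ell})^n\le e^s .$$

Put $K=8e^s/\delta$, and apply Markov's inequality both to $e^{\ell|X-\hat x|}$ and to its conditional expectation given $Y$. We find that, with probability at least $\delta/4$,

$$\rho(Y)\ge\delta/2,\qquad e^{\ell|X-\hat x|}\le K,\qquad\nu_Y\big(e^{\ell|\cdot-\hat x|}\big)\le K. \tag{5}$$

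It remains to show that (5) implies $X\in G$.

For $\epsilon>0$ let $v$ minimise $\log\nu_Y(e^{v\cdot\xi})+\epsilon\|v\|^2/2$, and let $\nu'$ be the probability measure proportional to $e^{v\cdot\xi}\nu_Y$. Then $\nu'(\xi)=-\epsilon v$. Comparison with $v=0$ gives $\epsilon\|v\|^2/2\le\log(2/\delta)$, so $\nu'(\xi)\to0$ as $\epsilon\to0$. The relative entropy of $\nu'$ with respect to $\nu_Y$ is

$$v\cdot\nu'(\xi)-\log\nu_Y(e^{v\cdot\xi})\le\log(2/\delta).$$

The variational inequality for relative entropy and (5) now give

$$\ell\,\nu'(|\cdot-\hat x|)\le\log(2/\delta)+\log K .$$

Let $m$ be a limit point of the means of $\nu'$ as $\epsilon\to0$. Then $am=a\bar m$, and

$$|m-X|\le\frac{\log(2/\delta)+2\log K}{\ell}=24\eta s+\frac{2s+\log128}{\ell}\le31\eta s .\qquad\square$$

## 4 Lower Bounds for the Q Function

### 4.1 Lower bounds: the covariance method

Theorem 1 provides many states which nearly meet the constraints. A small number of deletions moves each of them into the slice.

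**Theorem 2.** *Suppose that $\mu$ satisfies (1) and (2). For every non-negative $r\times n$ matrix $a$ with $1\le r\le n$, and every $w\in(0,\infty)^r$,*

$$(e\lambda n/r)^{-144\eta r}\,\hat Q(w)\le Q(w)\le\hat Q(w).$$

*Proof.* Put $L=\log(e\lambda n/r)\ge1$ and $c=a^{\mathsf T}\beta^*$, so that

$$\nu^*(x)=\mu(x)e^{\beta^*\cdot w-c\cdot x}/\hat Q(w).$$

Let $c'_j=c_j\mathbf 1[c_j>L]$. By (1) we have $m^*_j\le\lambda e^{-c_j}$. Since $ue^{-u}$ decreases for $u\ge1$,

$$c'\cdot m^*\le n\lambda Le^{-L}\le rL .$$

Apply Theorem 1 to $\nu^*$, using a matrix with $s=\min(r+1,n)$ rows whose row space contains $c'$ and the rows of $a$. Note that $r\le s\le2r$, and put $d=62\eta r$. We obtain a set $G$ with

$$\nu^*(G)\ge\tfrac14e^{-16\eta rL}, \tag{6}$$

such that for each $x\in G$ there is $m\in[0,1]^n$ with $am=am^*$, $c'\cdot m=c'\cdot m^*$ and $|m-x|\le d$.

Fix such $x$ and $m$. By (4), $c\cdot m=\beta^*\cdot w$. The entries of $c-c'$ lie in $[0,L]$, so

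$$c\cdot x\ge(c-c')\cdot x\ge(c-c')\cdot m-dL\ge\beta^*\cdot w-(d+r)L .$$

Summing over $x\in G$,

$$\nu^*(G)\le e^{(d+r)L}\mu(G)/\hat Q(w). \tag{7}$$

Next, minimise $\sum_{j\in x}z_j$ over $z\in[0,1]^x$ subject to the $r$ equations

$$\sum_{j\in x}a_jz_j=\sum_{j\in x}a_j(1-m_j).$$

The point $z_j=1-m_j$ is feasible and has value at most $d$. An optimal vertex has at most $r$ coordinates strictly between 0 and 1, so its support $S$ has at most $d+r$ elements. As $a$ is non-negative, (4) gives

$$H(x\setminus S)\le\sum_{j\in x}a_j(1-z_j)=\sum_{j\in x}a_jm_j\le am\le w .$$

Thus every element of $G$ arises from an element of $A(w)$ by adding at most $d+r$ items. By (1), with $t=r/(\lambda n)\le1$,

$$\frac{\mu(G)}{Q(w)}\le\sum_{i\le d+r}\binom ni\lambda^i\le t^{-(d+r)}(1+\lambda t)^n\le e^{(d+r)L}. \tag{8}$$

Combining (6), (7) and (8) gives $\hat Q(w)/Q(w)\le4e^{142\eta rL}\le e^{144\eta rL}$. □

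**Corollary 1.** *If $\mu$ is counting measure on the independent sets of a matroid on $n$ elements, then Theorem 2 holds with $\lambda=\eta=1$.*

*Proof.* Condition (1) is clear. By [4, 6], the polynomial

$$\sum_{x\text{ independent}}y^{n-|x|}\prod_{j\in x}z_j \tag{9}$$

is completely log-concave (Lorentzian). In particular it is log-concave on the positive orthant. Set $y=1$ and $z_j=e^{h_j}$. The Hessian of its logarithm in $z$, multiplied on both sides by $\operatorname{diag}(z)$, equals $\operatorname{Cov}(\mu^h)-\operatorname{diag}(m)$, where $m$ is the mean of $\mu^h$. Hence $\operatorname{Cov}(\mu^h)\preceq\operatorname{diag}(m)\preceq I$. □

### 4.2 Lower bounds: the switching method

Here the items are the $n$ edges of a graph, and $\mu$ is counting measure on its matchings. No constant $\eta$ serves in (2) for all graphs: in a strong field, an even cycle concentrates on its two perfect matchings. We prove instead that $Q$ is approximately log-concave. We extend the definition of $Q$ to $w\in[0,\infty)^r$.

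We use the Hobby–Rice theorem [23]. It states that for any integrable $\phi:[0,q]\to\mathbf R^r$ there is a piecewise constant $\sigma:[0,q]\to\{-1,1\}$, with at most $r$ jumps, such that $\int\sigma\phi=0$.

**Lemma 2.** *For matchings and all $w,w'\in[0,\infty)^r$,*

$$Q(w)Q(w')\le(2en/r)^{2r}\,Q\big((w+w')/2\big)^2 .$$

*Proof.* Take matchings $M\in A(w)$ and $M'\in A(w')$. Their symmetric difference is a disjoint union of alternating paths and cycles. List its edges as $e_1,\dots,e_q$, one component after another and consecutively along each component, by a rule which depends only on $M\triangle M'$.

Let $\tau_p=1$ if $e_p\in M$, and $\tau_p=-1$ otherwise. Apply the Hobby–Rice theorem to the function which equals $\tau_pa_{e_p}$ on $(p-1,p]$. We may take $\sigma=1$ near 0. If $\theta_p$ is the length of the part of $(p-1,p]$ on which $\sigma=\tau_p$, then

$$\sum_p\theta_pa_{e_p}=\sum_p(1-\theta_p)a_{e_p}=\tfrac12H(M\triangle M'). \tag{10}$$

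Mark $e_p$ if $(p-1,p]$ contains a jump of $\sigma$. Mark also the first edge of each component which contains such an edge. At most $2r$ edges are marked, and $\theta_p\in\{0,1\}$ for every unmarked edge. Let $N$ consist of $M\cap M'$ and the unmarked edges with $\theta_p=1$. Let $N'$ consist of $M\cap M'$ and the unmarked edges with $\theta_p=0$.

Two adjacent unmarked edges are either consecutive in the list, or are the first and last edges of a cycle containing no jump. In both cases they have the same value of $\sigma$ and opposite values of $\tau$. Hence $N$ and $N'$ are matchings. By (10), both belong to $A((w+w')/2)$.

Record the marked edges. For each marked edge $e_p$, record also $\tau_p$ and the value of $\sigma$ just to the right of $p$ (any value if $p=q$). From $N$, $N'$ and this record we recover $M\cap M'$ and $M\triangle M'$, hence the list, and hence the value of $\sigma$ on every unmarked edge. This determines every $\tau_p$, and so the pair $(M,M')$. With $t=r/(2n)$, the number of possible records is at most

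$$\sum_{i\le2r}\binom ni4^i\le t^{-2r}(1+4t)^n\le(2en/r)^{2r}.\qquad\square$$

To pass from midpoints to general averages we argue as in the theory of approximately convex functions [28], using the binary trees of Knuth and Yao [25].

**Theorem 3.** *Let $\mu$ be counting measure on the matchings of a graph with $n$ edges. For every non-negative $r\times n$ matrix $a$ with $1\le r\le n$, and every $w\in(0,\infty)^r$,*

$$(en/r)^{-11r\log_2(2r)}\,\hat Q(w)\le Q(w)\le\hat Q(w).$$

*Proof.* Put $f=\log Q$ and $\kappa=r\log(2en/r)$. The function $f$ is non-decreasing and $0\le f\le n$. We first claim that every random vector $W\ge0$ with finite support satisfies

$$f(EW)\ge Ef(W)-\kappa\,(\log_2(r+2)+3). \tag{11}$$

Among the laws on the support of $W$ with mean $EW$, some maximiser of $Ef$ has at most $r+1$ atoms. We may therefore assume that $W$ has at most $r+1$ atoms. Round their probabilities down to multiples of a small power of $1/2$, and move the remaining mass to 0. This does not increase $EW$, and it changes $Ef(W)$ by an arbitrarily small amount. So it suffices to treat at most $r+2$ atoms with dyadic probabilities.

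By Kraft's equality there is a finite full binary tree with one leaf at depth $i$, labelled by an atom, for each non-zero $i$th binary digit of the probability of that atom. Label each internal node by the midpoint of the labels of its children. The root then has label $EW$. Applying Lemma 2 at every internal node gives $f(EW)\ge Ef(W)-\kappa D$, where $D$ is the expected depth of the leaf reached by fair coin tosses. Each depth has at most $r+2$ leaves, so

$$D\le\sum_{i\ge0}\min\{1,(r+2)2^{-i}\}\le\log_2(r+2)+3 .$$

This proves (11).

Now let $X\sim\nu^*$. By (4), the entropy of $X$ is $\log\hat Q(w)$. Define

$$J_i=\lceil nH_i(X)/(rw_i)\rceil,\qquad W_i=rw_iJ_i/n .$$

Then $H(X)\le W$, $EJ_i\le n/r+1$ and $EW\le(1+r/n)w$. A non-negative integer random variable with mean at most $b$ has entropy at most $\log(e(b+1))$. Given $J$, the matching $X$ lies in $A(W)$. The chain rule for entropy therefore gives

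$$\log\hat Q(w)\le r\log(3en/r)+Ef(W).$$

Replace $W$ by 0, independently, with probability $r/(n+r)$. This makes its mean at most $w$ and lowers $Ef(W)$ by at most $r$. By (11),

$$\log\hat Q(w)-f(w)\le r\log(3en/r)+r+\kappa\,(\log_2(r+2)+3)\le11r\log_2(2r)\log(en/r).\qquad\square$$

## 5 Perfect Simulation

### 5.1 The horizontal update

Rejection from a suitable tilt gives an exact draw from a slice. There is no need to compute $\beta^*$, since it can be guessed from a grid. The rounding below keeps all tilting factors and acceptance probabilities rational.

Assume (1). Let $\theta=n/(n+1)$, and let $\Gamma$ be the set of non-negative integer vectors $k=(k_1,\dots,k_r)$ with $|k|\le\lambda n+r$. For $k\in\Gamma$ define $b=b(k)$ and $Z_k$ by

$$b_j=\min\Big\{\Big\lfloor n\sum_ik_ia_{ij}/w_i\Big\rfloor,\;n\lceil\log_2(\lambda n)\rceil\Big\},\qquad Z_k=\sum_x\mu(x)\theta^{b\cdot x}.$$

Note that $b\cdot x\le n|k|$ for $x\in A(w)$.

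**Horizontal update.**

1. Choose $k$ uniformly from $\Gamma$.
2. Draw $x$ from the tilt $\mu(x)\theta^{b\cdot x}/Z_k$.
3. If $x\in A(w)$, output $x$ with probability $\theta^{n|k|-b\cdot x}$. If there is no output, go to 1.

**Theorem 4.** *Suppose that $\mu$ satisfies (1). The output has law $\mu(\cdot\cap A(w))/Q(w)$, and the expected number of rounds is at most*

$$e^2(3e^2\lambda n/r)^r\,\hat Q(w)/Q(w).$$

*Proof.* Given $k$, a round outputs $x\in A(w)$ with probability $\mu(x)\theta^{n|k|}/Z_k$. This proves exactness, and shows that the acceptance probability is

$$\alpha_k=\theta^{n|k|}Q(w)/Z_k. \tag{12}$$

Let $\gamma=-n\log\theta\in[\log2,1]$, and take $k_i=\lceil\beta_i^*w_i/\gamma\rceil$. By (3), $|k|\le n\log_2(1+\lambda)+r\le\lambda n+r$, so $k\in\Gamma$. The vector $\beta_i=\gamma k_i/w_i$ satisfies $\beta\ge\beta^*$ and

$$\theta^{-n|k|}=e^{\beta\cdot w}\le e^{r+\beta^*\cdot w}.$$

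If $b_j=n\lceil\log_2(\lambda n)\rceil$ then $\lambda\theta^{b_j}\le1/n$. By (1), such items together contribute a factor of at most $e$ to $Z_k$. Every other item has $\theta^{b_j}\le\theta^{-1}e^{-\beta\cdot a_j}$. Hence $Z_k\le e^2Z(\beta)\le e^2Z(\beta^*)$, and

$$\min_{k\in\Gamma}\theta^{-n|k|}Z_k\le e^{r+2}\hat Q(w). \tag{13}$$

Finally, $\Gamma$ has $\binom{\lfloor\lambda n\rfloor+2r}{r}\le(3e\lambda n/r)^r$ elements. □

For the rest of this section $\mu$ is counting measure on a family $\mathcal F$, and $\lambda=1$. The family consists either of the independent sets of a matroid, given by an independence oracle, or of the matchings of a graph. We write $R$ for the bound on $\hat Q/Q$ from Corollary 1 or Theorem 3 respectively. The activities $\theta^{b_j}$ then lie in $[1/(3n^2),1]$.

**Lemma 3.** *Let $z_j\in[1/(3n^2),1]$ be rational numbers of length polynomial in $n$, and put $\mathcal Z=\sum_{x\in\mathcal F}\prod_{j\in x}z_j$. In expected time polynomial in $n$ one can*

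(i) *draw $x\in\mathcal F$ with probability exactly $\prod_{j\in x}z_j/\mathcal Z$;*

(ii) *toss a coin with success probability exactly $n^{-1}\log\mathcal Z$.*

*Proof.* We use two known reversible Markov chains. For matchings with such activities, the lazy chain of Jerrum and Sinclair [24] has inverse polynomial spectral gap. For matroids, polarise the variable $y$ in (9) into $n$ new variables, which preserves complete log-concavity [6]. This gives a law on pairs $(x,S)$ with $|x|+|S|=n$, whose weights are $\prod_{j\in x}z_j\big/\binom n{|S|}$ and whose $x$-marginal is the required law. Its down-up walk has non-negative eigenvalues and spectral gap at least $1/n$ [3].

Both chains have at most $4^n$ states and rational transition probabilities. In both, the stationary law $\nu$ has $\log(1/\min\nu)$ polynomial in $n$.

We make the draw exact by the device of [19]. Let $\delta=2^{-cn}$. After polynomially many steps from a fixed state, the law $\nu'$ of the chain satisfies $\nu'\le(1+\delta)\nu$. Hence $\nu=(\nu'+\delta\nu'')/(1+\delta)$ for a probability vector $\nu''$. With probability $1/(1+\delta)$ we run the chain. Otherwise we compute $\nu''$ by enumeration and exact arithmetic, and draw from it. This takes time $2^{c_0n}$ times a polynomial, where $c_0$ does not depend on $c$. Taking $c>c_0$ proves (i). The same argument applies to the restriction of $\mathcal F$ to any subset of the items.

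For (ii), let $P_{j,t}$ be the law on the first $j$ items in which $z_j$ is replaced by $tz_j$. Differentiating the logarithm of its normalising constant in $t$, and summing over $j$, gives

$$\log\mathcal Z=\sum_{j=1}^n\int_0^1z_j\,P_{j,t}\big(j\notin x,\ x\cup\{j\}\in\mathcal F\big)\,dt .$$

Choose $j$ and $t$ uniformly, generating the digits of $t$ only as they are needed. Draw from $P_{j,t}$ by rejection from $P_{j,1}$, keeping a set which contains $j$ with probability $t$. The acceptance probability is at least $1/2$. If the displayed event occurs, declare a success with probability $z_j$. □

**Theorem 5.** *Let $\mathcal F$ consist of the independent sets of a matroid on $n$ elements, or of the matchings of a graph with $n$ edges. Let $a\ge0$ and $w>0$ be rational and written in binary, with $1\le r\le n$. One can*

(i) *draw an exactly uniform element of $\{x\in\mathcal F: ax\le w\}$;*

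(ii) *given $0<\epsilon<1$, estimate the size of this set within a factor $1\pm\epsilon$, with probability at least $3/4$.*

*The expected time is a polynomial in the input length (and in $1/\epsilon$ for (ii)), multiplied by $(en/r)^{O(r)}$ for matroids and by $(en/r)^{O(r\log2r)}$ for matchings. In particular it is polynomial for each fixed $r$.*

*Proof.* Part (i) follows from Theorem 4, Lemma 3 and the bound $\hat Q/Q\le R$.

For (ii), put $\alpha=e^{-r-2}/R$. By (12) and (13), some $\alpha_k$ is at least $\alpha$. For each $k\in\Gamma$, run steps 2 and 3 of the horizontal update $O(\alpha^{-1}\epsilon^{-2}\log(2\,\#\Gamma))$ times. By Chernoff's inequality, with probability at least $7/8$, every empirical acceptance rate is within $(\epsilon/20)\max(\alpha_k,\alpha)$ of $\alpha_k$. On this event, the $k$ with the highest empirical rate has $\alpha_k\ge0.9\alpha$, so its rate has relative error at most $\epsilon/18$.

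Using $O(n^2/\epsilon^2)$ tosses of the coin in Lemma 3, estimate $Z_k$ with relative error $\epsilon/4$, with probability at least $7/8$. Equation (12) then gives the required estimate of $Q(w)$. □

### 5.2 The target distribution

A non-increasing function of $H$ may define a multimodal target. We therefore draw from the target directly, covering it by slices and covering each slice by a tilt. The density need not have product form.

The weights of the resulting mixture are not known exactly. We handle them by the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh [12]. Given $\Lambda\ge1$ and $q$ coins with unknown success probabilities $p_1,\dots,p_q$, it outputs $i$ with probability exactly proportional to $e^{\Lambda p_i}$. Its expected cost is polynomial in $q$ and $\Lambda$.

**Theorem 6.** *Fix $r$. Let $\mathcal F$ be as in Theorem 5, and let $a$ have non-negative integer entries written in binary. Let $g$ be a non-negative rational-valued function on $\{0,1,\dots\}^r$ which is non-increasing in each coordinate, is computable in polynomial time, and has $g(0)>0$. Then one can draw exactly from the law on $\mathcal F$ proportional to $g(ax)$, in expected polynomial time.*

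*Proof.* Put $\Pi=\sum_{x\in\mathcal F}g(H(x))$. Let $\mathcal W$ be the set of vectors whose coordinates have the form $\frac12(1+1/n)^p$, for $p=0,1,\dots$, and do not exceed $\frac12+\sum_{i,j}a_{ij}$. Its size is polynomial in the input length.

For $w\in\mathcal W$ write $w^+=(1+1/n)w$ and $g_w=g(\lfloor w\rfloor)$. For each $x$ there is $w\in\mathcal W$ with $w_i\le H_i(x)+\frac12<w_i^+$ for all $i$. This $w$ satisfies

$$x\in A(w^+),\qquad g(H(x))\le g_w. \tag{14}$$

Monotonicity of $g$ gives $g_wQ(w)\le\Pi$ for every $w\in\mathcal W$. By (3) we have $\hat Q(w^+)\le2\hat Q(w)$.

For each $w$ with $g_w>0$, consider the horizontal update for $A(w^+)$. Use Lemma 3 to estimate each $\theta^{-n|k|}Z_k$ within a factor 2, and select the $k$ with the smallest estimate. Polynomially many tosses make all these estimates correct, for all $w$, except with probability $e^{-2n}$. Write $b^w$ and $Z^w$ for the selected vector $b$ and constant $Z_k$, and put $c_w=g_w\theta^{-n|k|}$. Whichever selections are made, (14) gives

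$$g(H(x))\le\bar g(x):=\sum_wc_w\theta^{b^w\cdot x}.$$

We use rejection sampling from $\bar g$. If the estimates are correct, (13) gives

$$c_wZ^w\le4e^{r+2}g_w\hat Q(w^+)\le8e^{r+2}R\,\Pi .$$

In any case $c_wZ^w\le g_we^{n+r}2^n\le e^{2n+r}\Pi$. The expected number of proposals is therefore polynomial.

To draw from $\bar g$ we must choose $w$ with probability proportional to $c_wZ^w$, and then apply Lemma 3(i). Take an integer $\Lambda\ge n+\max_w|\log c_w|$ of polynomial size. Mixing the coin of Lemma 3(ii) with coins of known bias gives a coin with success probability

$$p_w=(\Lambda+\log c_w+\log Z^w)/(2\Lambda).$$

The Bernoulli race with parameter $2\Lambda$ then selects $w$ with the required probability. □

## 6 Examples and extensions

**Example 1: Sharpness.** Divide $n=rq$ items into $r$ blocks of size $q$, and allow every subset. This family is a matroid, and it is also the family of matchings of $n$ disjoint edges. Let $H_i$ count the chosen items in block $i$, and take $w_i=1/2$. Then $Q(w)=1$, whereas

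$$\hat Q(w)\ge\Big(\inf_{\beta\ge0}e^{\beta/2}(1+qe^{-\beta})\Big)^r\ge(4n/r)^{r/2}.$$

So only the constant in the exponent of Corollary 1 can be improved. The corollary shows that $\log\hat Q-\log Q=o(n)$ for matroids whenever $r=o(n)$. The example shows that this can fail when $r$ is proportional to $n$.

**Example 2: The hypotheses.** The deletion condition alone does not suffice. Consider the hard core model with unit activity on the complete bipartite graph with $q$ vertices on each side. Let $H_1$ and $H_2$ count the occupied vertices on the two sides, and take $w=(q/4,q/4)$. The arithmetic-geometric mean inequality gives

$$Z(\beta)\ge\tfrac12\sum_{i=1}^2(1+e^{-\beta_i})^q\ge2^qe^{-\beta\cdot w}.$$

Thus $\hat Q(w)\ge2^q$, while Hoeffding's inequality gives $Q(w)\le2^{q+1}e^{-q/8}$.

Some form of deletion is needed for Theorem 5. For spanning trees with two constraints it is NP-hard even to decide whether a slice is empty, since a path of pairs of parallel edges encodes the partition problem. A restriction on $r$ is needed as well. The independent sets of a graph are described by one constraint for each edge, and they admit no FPRAS unless NP = RP [14].

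**Example 3: Binary images.** Let $\mu$ be the posterior distribution in Example 3 of [26], that is, a ferromagnetic Ising prior on a finite subset of $\mathbf Z^d$ observed through independent pixel noise. Every tilt of $\mu$ is an Ising model with the same couplings.

In any external field, the covariance of two spins is non-negative by the FKG inequality. By [11, Corollary 1.3] it is at most their correlation in zero field. When the coupling is below its critical value, these correlations are summable, uniformly in the domain [1]. Hence (2) holds with $\eta$ depending only on $d$ and the coupling.

Condition (2) is unchanged when some coordinates $x_j$ are replaced by $1-x_j$. We may therefore let $x_j$ indicate that pixel $j$ differs from its observed value. Condition (1) holds with $\lambda$ depending only on $d$, the coupling and the noise level.

Theorems 2 and 4 now apply, for every observed image, to any $r\le n$ non-negatively weighted counts of altered pixels. For subcritical coupling and fixed $r$, an exact draw from the constrained posterior takes polynomially many calls, in expectation, to the perfect modified Swendsen–Wang sampler of [26].

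## 7 Conclusion and discussion

Under the conditions of Section 4, a product slice with a bounded number of linear constraints has essentially the mass predicted by exponential tilting. For matroids and matchings this makes the horizontal update exact, the $Q$ function approximable and the target perfectly samplable, all in polynomial time. We have bypassed the search in [26] for a monotone coupling of the product slice sampler, and we do not construct one.

The exponents have not been optimised, and the algorithms are not meant for practical use as they stand. In practice $\beta^*$ would be estimated from pilot runs. This affects the running time of the horizontal update but not its exactness.

Two questions remain. We do not know whether the factor $\log 2r$ in Theorem 3 is necessary. It would also be useful to weaken (2) so that it involves only conditioning on coordinates and the $r$ tilts defined by the costs. The hard core model below its uniqueness threshold is the natural test case.

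## References

[1] M. Aizenman, D.J. Barsky and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *Journal of Statistical Physics*, 47:343–374, 1987.

[2] Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

[3] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Annals of Mathematics*, 199:259–299, 2024.

[4] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. *Proceedings of the American Mathematical Society*, 152:1969–1981, 2024.

[5] A. Barvinok and J.A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45:252–289, 2010.

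[6] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192:821–891, 2020.

[7] L.E. Celis, A. Deshpande, T. Kathuria, D. Straszak and N.K. Vishnoi. On the complexity of constrained determinantal point processes. In *Proceedings of APPROX/RANDOM*, 2017.

[8] L. Chen, B. Ma, Y. Mao and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

[9] P. Damien, J. Wakefield and S. Walker. Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. *Journal of the Royal Statistical Society*, B 61:331–344, 1999.

[10] E. Davies and W. Perkins. Approximately counting independent sets of a given size in bounded-degree graphs. *SIAM Journal on Computing*, 52:618–640, 2023.

[11] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, 186:477–492, 2023.

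[12] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM*, 68(2), 2021.

[13] M. Dyer. Approximate counting by dynamic programming. In *Proceedings of the 35th ACM Symposium on Theory of Computing*, pages 693–699, 2003.

[14] M. Dyer, A. Frieze and M. Jerrum. On counting independent sets in sparse graphs. *SIAM Journal on Computing*, 31:1527–1541, 2002.

[15] R.G. Edwards and A.D. Sokal. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Physical Review*, D 38:2009–2012, 1988.

[16] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68:7423–7426, 2022.

[17] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

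[18] R. Eldan and O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *Journal of Functional Analysis*, 282:109392, 2022.

[19] A. Göbel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapid mixing. arXiv:2410.00882, 2024.

[20] F. Grandoni, R. Ravi, M. Singh and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

[21] L. Gurvits. Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electronic Journal of Combinatorics*, 15:R66, 2008.

[22] D.G. Harris and V. Kolmogorov. Parameter estimation for Gibbs distributions. arXiv:2007.10824, 2020.

[23] C.R. Hobby and J.R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16:665–670, 1965.

[24] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18:1149–1178, 1989.

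[25] D.E. Knuth and A.C. Yao. The complexity of nonuniform random number generation. In J.F. Traub, editor, *Algorithms and Complexity*, pages 357–428. Academic Press, 1976.

[26] A. Mira, J. Møller and G.O. Roberts. Perfect slice samplers. Research Report MPS-RR 1999-43, 1999. Published in *Journal of the Royal Statistical Society*, B 63:593–606, 2001. Example numbers refer to the report.

[27] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, 34:195–226, 2004.

[28] C.T. Ng and K. Nikodem. On approximately convex functions. *Proceedings of the American Mathematical Society*, 118:103–108, 1993.

[29] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.
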